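# Robust characterization of American put prices at one maturity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which American put prices can coexist with the European put prices of the same maturity. The interest rate is a positive constant, and the stock may follow any martingale model, with news allowed at time zero. Without dividends, we prove that the necessary conditions of Cox and Hoeggerl (2016) are sufficient for arbitrary price curves. This yields an explicit optimal upper bound given any finite set of consistent American quotes. It also shows that quotes are consistent with a European curve as soon as every three of them are. With any positive dividend yield, we prove that no test involving a bounded number of American strikes at a time can be complete. To first order in the two rates, however, a two-strike test is complete when the terminal price has a positive density.

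**Keywords:** American option pricing, dividends, early exercise premium, robust upper bounds

**JEL classification:** C61, G13

## 1 | INTRODUCTION

Model-free bounds tell a trader which option prices can be rejected without committing to any dynamics for the underlying asset. For European options of one maturity the answer is complete. A put price curve comes from a model exactly when it is convex and has the correct boundary behavior (Breeden & Litzenberger, 1978), and finitely many quotes can be tested by elementary inequalities (Davis & Hobson, 2007). Listed equity options are mostly American, and for them much less is known.

Du, Xue, and Liu (2019) extend the regret-based bounds of DeMarzo, Kremer, and Mansour (2016) to American puts. One of their two approaches rests on a comparison with a European put of the same maturity (their Lemma 3), which allows for dividends. They close by asking for optimal bounds and for tighter bounds out of the money. Hobson and Neuberger (2017), Hobson and Norgilas (2019), and Karbach (2026) maximize the price of a single early-exercise option given European prices at several maturities.

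The closest work to ours is Cox and Hoeggerl (2016), who consider American puts of all strikes jointly, on a stock without dividends. They derive necessary conditions and prove them sufficient for piecewise linear curves with finitely many kinks. General curves and dividends are left open there. Hoeggerl (2015) treats finitely many quotes by an iterative construction.

In this paper, we ask whether the comparison with European puts captures every restriction on American put prices of one maturity. We impose no bound on quadratic variation. The answer depends sharply on the dividend yield.

- **Without dividends**, the conditions of Cox and Hoeggerl characterize all American curves (Theorem 3). Given the European curve, three quotes suffice to expose any inconsistency, and the optimal upper bound is an explicit convex hull (Theorem 4). Finitely many bid and ask quotes of both types can be tested by linear inequalities (Theorem 5).
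- **With any positive dividend yield**, there is a European curve with the following property. For every $n$, some set of American quotes is matched by no model, although any $n$ of them are matched by one (Theorem 8).
- **To first order in the interest rate and dividend yield**, a two-strike condition is necessary and sufficient when the terminal price has a positive density (Theorem 9).

The positive result comes from writing the American curve as a European curve with a random discount factor. We then release information so that the conditional mean of this factor never falls below the true discount factor. Revealing the terminal price by successive cuts is an idea of Cox and Hoeggerl. Our formula for the cuts is related to the representation theorem of Bank and El Karoui (2004), and the verification uses a dominating martingale, as in Rogers (2002) and Haugh and Kogan (2004).

Section 2 sets up the model, Section 3 contains the results, and Section 4 gives two examples. Section 5 concludes. The lemmas are proved in the Appendix.

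## 2 | THE MARTINGALE MODEL

Fix a maturity $T>0$, an interest rate $r>0$, a dividend yield $d\ge0$, and a spot price $S_0>0$. Write
$$\beta_t=e^{-rt},\qquad \gamma_t=e^{-dt},\qquad b=\beta_T,\qquad g=\gamma_T .$$
A *model* is a filtered probability space satisfying the usual conditions, together with a nonnegative càdlàg martingale $(X_t)_{0\le t\le T}$ of mean $S_0$. The stock price is $e^{(r-d)t}X_t$. News may arrive immediately after prices are quoted, so $\mathcal F_0$ need not be trivial. The American and European put curves are
$$A(K)=\sup_{\tau\le T}\mathbb E(K\beta_\tau-\gamma_\tau X_\tau)^+,\qquad E(K)=\mathbb E(bK-gX_T)^+,$$
where $\tau$ ranges over stopping times. Prices are *consistent* if some model produces them.

Specifying $E$ is the same as specifying the law $\mu$ of $X_T$. Let $F$ and $Q$ be its distribution and quantile functions, and put
$$M(u)=\int_0^uQ(s)\,ds,\qquad P(k)=\int(k-x)^+\mu(dx).$$
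Then $P(k)\ge ku-M(u)$ for all $u\in[0,1]$, with equality when $k=Q(u)$. If $d=0$, then $E(K)=P(bK)$.

Let $\Pi=A-E$ be the early exercise premium. The holder may exercise at $\tau$ on an event $\Gamma\in\mathcal F_\tau$ and otherwise wait until $T$. Every exercise rule is dominated by one of this form, with $\Gamma$ the event of being in the money at $\tau$. Optional sampling and put–call parity therefore give
$$\Pi(K)=\sup_{\tau,\ \Gamma\in\mathcal F_\tau}\mathbb E\Big[\big\{K(\beta_\tau-b)-X_T(\gamma_\tau-g)-(gX_T-bK)^+\big\}1_\Gamma\Big].\tag{1}$$

## 3 | PRICE CURVES FOR AMERICAN OPTIONS

### 3.1 | Arbitrary curves without dividends

In this subsection and the next, $d=0$. Lemma 1 is due to Cox and Hoeggerl (2016). Its upper bound is also the case $d=0$ of Lemma 3 in Du et al. (2019).

**Lemma 1.** *In every model:*

*(C1) $A$ is convex on $[0,\infty)$;*

*(C2) $(A(K)-E(K))/K$ is nondecreasing on $(0,\infty)$;*

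*(C3) $\max\{E(K),K-S_0\}\le A(K)\le E(e^{rT}K)=P(K)$ for all $K\ge0$.*

The next lemma produces the random discount factor. It is the derivative of a function $a$, evaluated at the quantile of the terminal price.

**Lemma 2.** *Let $\mu$ be a law on $[0,\infty)$ with mean $S_0$, and let $A$ satisfy (C1)–(C3). There is an absolutely continuous function $a$ on $[0,1]$ with the following properties.*

*i. $a(0)=0$, $a(1)=1$, $a(u)\le u$, and $a(u)-bu$ is nondecreasing.*

*ii. For each $K>0$ there is $u_K\in[0,1]$ such that $Ka(u)-M(u)$ is nondecreasing on $[0,u_K]$, nonincreasing on $[u_K,1]$, and equal to $A(K)$ at $u_K$.*

*iii. If $0<u<1$ and $A(Q(u))<P(Q(u))$, then $a(u)<u$.*

**Theorem 3.** *Let $d=0$, and let $E$ be the European curve of any law $\mu$ on $[0,\infty)$ with mean $S_0$.*

*i. A function $A$ is the American curve of a model with European curve $E$ if and only if it satisfies (C1)–(C3).*

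*ii. If $\mu$ has no atoms, such a model can be chosen with trivial $\mathcal F_0$ if and only if, in addition, $A(K)<P(K)$ whenever $P(K)>(K-S_0)^+$.*

*Proof.* Necessity in (i) is Lemma 1. For sufficiency, let $U$ be the identity on $[0,1]$ with Lebesgue measure, and set
$$X_T=Q(U),\qquad Y=a'(U).$$
By Lemma 2(ii),
$$\mathbb E(KY-X_T)^+=\int_0^1\big(Ka'(u)-M'(u)\big)^+du=A(K).\tag{2}$$

*The information flow.* For $y\in[b,1]$, define
$$Z_y=\{u\in[0,1]:\ a(u)-a(v)\ge y(u-v)\ \text{ for all }v\in[0,u]\}.$$
These sets are closed and grow as $y$ decreases. By Lemma 2(i), they contain $0$ and $1$, and $Z_b=[0,1]$. Let $\mathcal G_t$ be generated by the events $\{U\le z\}$ with $z\in Z_{\beta_t}$, and let $(\mathcal F_t)$ be the usual augmentation. Let $X_t$ and $Y_t$ be càdlàg versions of $\mathbb E[X_T|\mathcal F_t]$ and $\mathbb E[Y|\mathcal F_t]$. This model has European curve $E$.

*No exercise rule earns more than $A(K)$.* Fix $t$ and put $y=\beta_t$. Call a component of $[0,1]\setminus Z_y$ a gap. An event in $\mathcal G_t$ either contains or misses each gap. The right endpoint of a gap lies in $Z_y$, so the integral of $a'-y$ over the gap is nonnegative. Also $a'\ge y$ almost everywhere on $Z_y$. Hence $\mathbb E[Y|\mathcal G_t]\ge\beta_t$.

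Backward martingale convergence and right-continuity now give $Y_t\ge\beta_t$ for all $t$, almost surely. For every stopping time $\tau$, Jensen's inequality and (2) yield
$$\mathbb E(K\beta_\tau-X_\tau)^+\le\mathbb E(KY_\tau-X_\tau)^+\le A(K).$$

*One exercise rule earns $A(K)$.* Fix $K>0$. Let
$$V(y)=\max_{0\le v\le u_K}\{a(v)-yv\},$$
and let $z(y)$ be the largest maximizer. Then $z(y)\in Z_y$, and $-z(y)$ is a subgradient of the convex function $V$ at $y$. In particular, $z$ is nonincreasing. Lemma 2(i) gives $V(1)=0$ and $V(b)=a(u_K)-bu_K$. Therefore
$$a(u_K)=bu_K+\int_b^1z(y)\,dy.\tag{3}$$

Define the stopping time
$$\tau=\inf\{t\in[0,T]:U\le z(\beta_t)\}\wedge T.$$
The event $\Gamma=\{U\le u_K\}$ belongs to $\mathcal F_T$ and contains $\{\tau<T\}$, so $\Gamma\in\mathcal F_\tau$. On $\{U\le z(y)\}\subset\Gamma$ we have $\beta_\tau\ge y$. Thus (3) implies $\mathbb E[\beta_\tau1_\Gamma]\ge a(u_K)$, and
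$$\mathbb E(K\beta_\tau-X_\tau)^+\ge K\,\mathbb E[\beta_\tau1_\Gamma]-\mathbb E[X_T1_\Gamma]\ge Ka(u_K)-M(u_K)=A(K).$$
This proves (i).

*Sufficiency in (ii).* For $0<u<1$, an atomless $\mu$ has mass on both sides of $Q(u)$, so $P(Q(u))>(Q(u)-S_0)^+$. Lemma 2(iii) gives $a(u)<u$, and hence $\bigcap_{y<1}Z_y=Z_1=\{0,1\}$. By compactness, any interval $[\eta,1-\eta]$ lies in a single gap of $Z_{\beta_t}$ for all small $t>0$. Every event in $\mathcal F_0$ thus has probability within $2\eta$ of $0$ or $1$. Since $\eta>0$ is arbitrary, $\mathcal F_0$ is trivial.

*Necessity in (ii).* Suppose that $\mathcal F_0$ is trivial and $A(K)=P(K)$ for some $K>0$. Take a maximizing sequence $\tau_n$, and let $\Gamma_n=\{K\beta_{\tau_n}>X_{\tau_n}\}$. Then
$$P(K)\ge\mathbb E(K-X_{\tau_n})^+\ge\mathbb E(K\beta_{\tau_n}-X_{\tau_n})^++K\,\mathbb E[(1-\beta_{\tau_n})1_{\Gamma_n}].$$
So $\mathbb P(\Gamma_n\cap\{\tau_n>s\})\to0$ for every $s>0$, and $A(K)\le\mathbb E\sup_{t\le s}(K-X_t)^+$. Letting $s\downarrow0$ gives $P(K)=A(K)\le(K-S_0)^+$. □

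### 3.2 | Optimal bounds and finitely many quotes

We use one elementary fact twice. If $\varphi$ is convex on $[0,\infty)$, then
$$\frac{\varphi(K)-\varphi(bK)}K=\int_b^1\varphi'(yK)\,dy\quad\text{is nondecreasing in }K>0.\tag{4}$$

Suppose that $E$ is known and that American puts with strikes $K_1,\dots,K_n>0$ are quoted at $A_1,\dots,A_n$. With $\min\emptyset=\infty$, define
$$\pi_j=\frac{A_j-E(K_j)}{K_j},\qquad B(K)=\min\Big\{P(K),\ E(K)+K\min_{j:\,K_j\ge K}\pi_j\Big\}.$$
Let $\bar A$ be the largest convex minorant of $B$ on $[0,\infty)$.

**Theorem 4.** *Let $d=0$. The following statements are equivalent.*

*i. The quotes are consistent with $E$.*

*ii. Every subset of at most three quotes is consistent with $E$.*

*iii. $A_j\ge\max\{E(K_j),K_j-S_0\}$ and $\bar A(K_j)=A_j$ for all $j$.*

*In that case $\bar A$ is the optimal upper bound at every strike, and a single model attains it at all strikes.*

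*Proof.* By Lemma 1, an American curve through quote $j$ lies below $P$, and it lies below $E(K)+K\pi_j$ for $K\le K_j$. A curve through all the quotes therefore lies below $B$, and by convexity below $\bar A$. Clearly (i) implies (ii).

Assume (ii). The inequalities in (iii) follow from (C3), and $\bar A(K_j)\le B(K_j)\le A_j$. Take $K'\le K_j\le K''$. Each of $B(K')$ and $B(K'')$ is determined by $P$ or by one quote. A curve matching these quotes and quote $j$ is convex and lies below $B$ at $K'$ and $K''$. So the chord of $B$ between these points is at least $A_j$ at $K_j$. Taking the infimum over chords gives $\bar A(K_j)\ge A_j$.

Assume (iii). It remains to check (C2) and (C3) for $\bar A$ and apply Theorem 3. We have $B\ge E$ because $\pi_j\ge0$. The function
$$\frac{K-S_0-E(K)}K=1-b-\int(x/K-b)^+\mu(dx)$$
is nondecreasing, so it is at most $\pi_j$ for $K\le K_j$. Hence $B\ge K-S_0$, and (C3) follows.

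By (4), $(B-E)/K$ is nondecreasing. Fix $K_0>0$ and put $\pi_0=(\bar A(K_0)-E(K_0))/K_0$. Consider the function equal to $\bar A$ on $[0,K_0]$ and to $\max\{\bar A(K),E(K)+\pi_0K\}$ beyond $K_0$. It is convex and lies below $B$, so it lies below $\bar A$. This proves (C2). □

Next suppose that European prices are also known only at finitely many strikes. Let $G$ be a nonempty finite set of positive strikes. At each one, prescribe a bid–ask interval for each type of put, using the whole line when there is no quote. Put $H=\{0\}\cup G\cup bG$.

**Theorem 5.** *Let $d=0$. Some model gives prices in all these intervals if and only if there are continuous functions $A_1,E_1$ on $[0,\max G]$ that vanish at zero, are linear between consecutive points of $H$, take values in the prescribed intervals on $G$, and satisfy the following conditions.*

*(G1) $A_1$ and $E_1$ are convex, and $(A_1-E_1)/K$ is nondecreasing on $H\setminus\{0\}$.*

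*(G2) $E_1\ge(bK-S_0)^+$ and $A_1\ge\max\{E_1,K-S_0\}$ on $H$, and $A_1(bK)\le E_1(K)$ for $K\in G$.*

*(G3) Each of $A_1-K+S_0$ and $E_1-bK+S_0$ either vanishes at $\max G$ or is strictly decreasing on the last interval of $H$.*

Up to the two alternatives in (G3), this is a linear system in at most $4|G|$ unknowns.

*Proof.* Given a model, interpolate its curves on $H$. Conditions (G1) and (G2) follow from Lemma 1. Condition (G3) holds because $A-K+S_0$ and $E-bK+S_0$ are convex, nonnegative, and tend to zero.

Conversely, extend the last linear pieces of $A_1$ and $E_1$ to infinity, and define
$$A(K)=\max\{A_1(K),K-S_0\},\qquad E(K)=\max\{E_1(K),A(bK)\}.$$
By (G2), these functions agree with $A_1$ and $E_1$ on $G$. They are convex, nonnegative, and zero at zero. By (G2) and (G3), $E(K)=bK-S_0$ for large $K$. So $E$ is the European curve of a law with mean $S_0$.

On each linear piece, $(A_1-E_1)/K$ has the form $c+c'/K$. It is therefore nonnegative and nondecreasing on $(0,\infty)$. The last slope of $E_1$ is at most $b$, and $E_1\ge bK-S_0$ at $\max G$. Thus the nondecreasing function $KE_1'-E_1$ never exceeds $S_0$, which makes $(K-S_0-E_1)/K$ nondecreasing. It follows that $(A-E_1)/K$ is nonnegative and nondecreasing. By (4), so is
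$$\frac{A(K)-E(K)}K=\min\Big\{\frac{A(K)-E_1(K)}K,\ \frac{A(K)-A(bK)}K\Big\}.$$
Finally, $A(K)\le E(K/b)$ by construction. Theorem 3 applies. □

### 3.3 | Positive dividend yields

When $d>0$, convexity and (C2) remain necessary, and Du et al. (2019) supply an upper bound. We now show that adding conditions on a bounded number of American strikes can never complete this list.

Put $\rho=g/b$, $J=[\rho/4,\rho/2]$, $K^*=2\rho$, and
$$\mu^*=\tfrac14\delta_0+\tfrac14\delta_1+\tfrac12\delta_L,\qquad L=4/b.$$
We take $S_0$ to be the mean of $\mu^*$. Other spot prices follow by scaling. For $0\le t<T$ and $0\le\kappa\le\rho/2$, define
$$m(t,\kappa)=\frac\kappa{\gamma_t},\qquad p(t,\kappa)=\frac{1-\beta_t\kappa/\gamma_t}{\beta_t-b}.$$
Both functions are affine in $\kappa$, and $p\to\infty$ uniformly as $t\uparrow T$. Fix $\delta\in(0,T)$ such that
$$0<m\le\min\{1,\,rg/(4d)\}\,p\quad\text{on }[T-\delta,T)\times J.\tag{5}$$

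A *block* is a triple $(w,t,\kappa)$ with $w\ge0$ and $(t,\kappa)\in[T-\delta,T)\times J$. It represents an event, announced at time $t$, that places probability $wp(t,\kappa)$ on $X_T=0$ and $wm(t,\kappa)$ on $X_T=1$.

**Lemma 6.** *Suppose that finitely many blocks satisfy $\sum wp(t,\kappa)\le1/4$. Then there is a model with terminal law $\mu^*$ and trivial $\mathcal F_0$ in which*
$$\Pi(K)=\sum w(K-\kappa)^+\quad(K\in J),\qquad \Pi(K^*)=\sum w\big(K^*-\kappa-g\,m(t,\kappa)\big).$$

For $\lambda>0$ and $0\le\kappa\le\rho/2$, let
$$f(\kappa)=\max_{0\le t<T}\{m(t,\kappa)-\lambda p(t,\kappa)\},\qquad h(\kappa)=K^*-\kappa-gf(\kappa).$$
The function $f$ is convex, so $h$ is concave.

**Lemma 7.** *Let $K_1<\dots<K_{N+1}$ lie in $J$, and let $c_1,\dots,c_{N+1}\ge0$ satisfy*
$$\hat h(\kappa):=c_{N+1}(K_{N+1}-\kappa)-\sum_{j=1}^Nc_j(K_j-\kappa)^+\le h(\kappa)\quad\text{on }[0,K_{N+1}].$$
*Then every model with terminal law $\mu^*$ satisfies*
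$$\Pi(K^*)+\frac{g\lambda}4\ \ge\ c_{N+1}\Pi(K_{N+1})-\sum_{j=1}^Nc_j\Pi(K_j).\tag{6}$$

**Theorem 8.** *Let $r,d,T>0$, and let $E$ be the European curve of $\mu^*$. For every $n$, there is a finite set of American put quotes that is inconsistent with $E$, although any $n$ of these quotes are consistent with $E$.*

*Proof.* Since $d>0$, $m$ is strictly increasing in $t$, uniformly for $\kappa\in J$. Also, $p$ is bounded on $[0,T-\delta/2]\times J$. We can therefore choose $\lambda$ so small that, for every $\kappa\in J$, all maximizers defining $f(\kappa)$ lie in $(T-\delta,T)$. Then $f(\kappa)\le\kappa/g$ and $h>0$ on $J$.

Write
$$m-\lambda p=\kappa\,\omega(t)-\frac\lambda{\beta_t-b},\qquad \omega(t)=\frac1{\gamma_t}\Big(1+\frac{\lambda\beta_t}{\beta_t-b}\Big).$$
Because $\omega'>0$, maximizers are nondecreasing in $\kappa$. The first-order condition determines $\kappa$ from $t$, so distinct points of $J$ have no maximizer in common.

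*The quotes.* Let $N=n+3$. Take equally spaced strikes $K_1<\dots<K_{N+1}$ in $J$, and maximizers $t_1<\dots<t_N$ for $K_1,\dots,K_N$. Consider the blocks $(w,t_j,K_j)$ for $j\le N$, with $w$ chosen so that $w\sum_jp(t_j,K_j)=1/4$. Let $\Pi^0$ be the premium in the model of Lemma 6. Quote the premium $\Pi^0(K_j)$ at each $K_j$, $j\le N+1$, and the premium $\Pi^0(K^*)-\varepsilon$ at $K^*$, where $\varepsilon>0$ is small.

*The full set is inconsistent.* Let $\hat h$ be the piecewise linear function that equals $h$ at $0,K_1,\dots,K_N$ and vanishes at $K_{N+1}$. Since $h$ is concave and positive on $J$, $\hat h$ is concave and satisfies the hypotheses of Lemma 7. At the quoted premiums, the right side of (6) equals
$$w\sum_{j\le N}\hat h(K_j)=w\sum_{j\le N}\big\{K^*-K_j-g\,m(t_j,K_j)+g\lambda\,p(t_j,K_j)\big\}=\Pi^0(K^*)+\frac{g\lambda}4 .$$
So the quotes violate (6) by $\varepsilon$.

*Any $n$ quotes are consistent.* Such a subset omits some $K_i$ with $2\le i\le N-1$. Replace block $i$ by the two blocks $(w/2,t_i,K_{i-1})$ and $(w/2,t_i,K_{i+1})$. Since $m$ and $p$ are affine in $\kappa$, this changes neither $\sum wp$ nor the premium at any quoted strike other than $K_i$.

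Now move a weight $\eta_\pm\in[0,w/2]$ from $(t_i,K_{i\pm1})$ to $(t_{i\pm1},K_{i\pm1})$. This leaves the premiums on $J$ unchanged. Let $\Delta m_\pm$ and $\Delta p_\pm$ be the changes in $m$ and $p$ per unit of weight moved. Since $t_i$ is not a maximizer for $K_{i\pm1}$,
$$\Delta m_\pm>\lambda\,\Delta p_\pm,\qquad\text{and also}\qquad\Delta m_-<0<\Delta m_+ .$$
In particular, $\Delta p_-<0$. If $\Delta p_+\le0$, take $\eta_-=0<\eta_+$. Otherwise take $\eta_\pm>0$ with $\eta_-\Delta p_-+\eta_+\Delta p_+=0$. In either case $\sum wp$ does not increase, while $\sum wm$ strictly increases.

Scaling $\eta_\pm$, we can lower $\Pi(K^*)$ by any sufficiently small amount. There are finitely many $i$, so one $\varepsilon$ works for all of them, and Lemma 6 supplies the models. □

The obstruction comes from the dependence of $m$ on $t$. Each strike has its own best announcement time, so $h$ is strictly concave on $J$ and every additional quote sharpens (6). The next result shows that, for terminal laws with a positive density, a two-strike condition is nevertheless complete to first order in the rates.

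**Theorem 9.** *Let $r>0$ and $d\ge0$, let $\mu$ have a positive density on $(0,\infty)$, and fix $0<K_1<\dots<K_n$. Put*
$$\phi_j(v)=rK_jv-dM(v),\qquad \bar v_j=F\big(K_j\min\{1,r/d\}\big),$$
*with $r/0=\infty$. For real numbers $\psi_1,\dots,\psi_n$, the following statements are equivalent.*

*i. There is a family of models with rates $(\varepsilon r,\varepsilon d)$ and terminal law $\mu$ whose premiums satisfy $\Pi_\varepsilon(K_j)/(\varepsilon T)\to\psi_j$ for every $j$ as $\varepsilon\downarrow0$.*

*ii. $\psi_j=\phi_j(v_j)$ for some $0\le v_1\le\dots\le v_n$ with $v_j\le\bar v_j$.*

The function $\phi_j$ is strictly increasing on $[0,\bar v_j]$. Each premium therefore determines an implied exercise probability $v_j$, and the condition says that these probabilities do not decrease with the strike.

*Proof.* Put $\sigma=(1-\tau/T)1_\Gamma\in[0,1]$. With rates $(\varepsilon r,\varepsilon d)$, the expectation in (1) equals
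$$\varepsilon T\,\mathbb E[(rK-dX_T)\sigma]-\mathbb E[(gX_T-bK)^+1_\Gamma]+O(\varepsilon^2),\tag{7}$$
uniformly over models and exercise rules. Here $b$ and $g$ tend to $1$ as $\varepsilon\downarrow0$.

Assume (i), and choose $(\tau,\Gamma)$ within $\varepsilon^2$ of optimal for $K_j$. Since $\Pi_\varepsilon\ge0$, the second term of (7) is $O(\varepsilon)$. Hence $\mathbb P(\Gamma\cap\{X_T>K_j\})\to0$, and
$$0\le\psi_j\le\int_{[0,K_j]}(rK_j-dx)^+\mu(dx)=\phi_j(\bar v_j).$$
So $\psi_j=\phi_j(v_j)$ for a unique $v_j\in[0,\bar v_j]$.

The rearrangement inequality $\mathbb E[X_T\sigma]\ge M(\mathbb E\sigma)$ shows that every limit point $s$ of $\mathbb E\sigma$ satisfies $\phi_j(s)\ge\psi_j$. Hence $s\ge v_j$. Use the same $(\tau,\Gamma)$ for $K_{j+1}$. The expression in braces in (1) increases by at least $(K_{j+1}-K_j)(\beta_\tau-b)$, so
$$\psi_{j+1}\ge\psi_j+r(K_{j+1}-K_j)v_j=\phi_{j+1}(v_j).$$
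Since $v_j\le\bar v_{j+1}$, this gives $v_{j+1}\ge v_j$.

Assume (ii). By approximation and a diagonal argument, we may suppose that $0=v_0<v_1<\dots<v_n$ and $v_j<\bar v_j$. Let $X_T=Q(U)$ with $U$ uniform, and put $K_0=0$. For small $\varepsilon$, choose events $D_j$ of probability $\sqrt\varepsilon$ on which $X_T$ lies in a fixed compact subinterval of $(K_{j-1},K_j)$. Define class $j$ as
$$D_j\cup\Big(\{v_{j-1}<U\le v_j\}\setminus\bigcup_kD_k\Big).$$
All remaining outcomes form a residual class. Reveal the class at time zero and $X_T$ at time $T$.

Consider the strike $K_i$. On the residual class, and on any class $j>i$, the second term of (7) is at least a positive multiple of $\sqrt\varepsilon$. Early exercise there loses money for small $\varepsilon$. On a class $j\le i$, $X_T$ stays a fixed distance below $K_i$, so that term vanishes for small $\varepsilon$. Moreover, $rK_i-dQ>0$ on $(v_{j-1},v_j)$. The best gain on this class is therefore
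$$\varepsilon T\int_{v_{j-1}}^{v_j}\big(rK_i-dQ(u)\big)\,du+o(\varepsilon).$$
Summing over $j\le i$ gives $\Pi_\varepsilon(K_i)=\varepsilon T\phi_i(v_i)+o(\varepsilon)$. □

## 4 | NUMERICAL EXAMPLES

### 4.1 | One American quote without dividends

Let $S_0=100$ and $b=0.95$, and let $\mu$ be uniform on $[50,150]$. Then $P(k)=(k-50)^2/200$ on that interval. Suppose that the American put with strike $100$ is quoted at $10.725$, so that $\pi_1=0.006$.

The bound $\bar A$ of Theorem 4 equals $E(K)+0.006K$ on $[62/0.95,\,100]$. To the right of $100$, it follows the tangent from the quote to $P$, which has slope $(50+\sqrt{355})/100$. Table 1 compares it with the bound that uses European prices alone.

**TABLE 1** Upper bounds with and without one American quote

| Strike | 70 | 80 | 90 | 100 | 110 |
|---|---|---|---|---|---|
| European price | 1.361 | 3.380 | 6.301 | 10.125 | 14.851 |
| Bound $E(e^{rT}K)$ | 2.000 | 4.500 | 8.000 | 12.500 | 18.000 |
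| Optimal bound $\bar A$ | 1.781 | 3.860 | 6.841 | 10.725 | 17.609 |

At strikes $80$ and $90$, the quote removes more than half of the possible premium. No further improvement is possible from these data.

### 4.2 | A lognormal smile with dividends

Let $r=d$, and let $\mu$ be lognormal with mean $100$ and log standard deviation $0.2$. Then $P(100)\approx7.966$ and $F(100)\approx0.540$. Suppose that the first-order premium at strike $100$ takes its largest value, $rP(100)$.

Condition (C2) requires the premium at strike $105$ to be at least $5\%$ higher. Theorem 9 requires it to be at least $r\{P(100)+5F(100)\}\approx10.66\,r$, which is about $34\%$ higher. This first-order lower bound is attained.

## 5 | CONCLUSIONS AND FUTURE WORK

Without dividends, convexity, monotonicity of the premium per unit of strike, and the elementary price bounds describe all American put curves of one maturity. With a positive dividend yield, no conditions on a bounded number of American strikes can do so, although a two-strike condition is complete to first order for terminal laws with a positive density.

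We have not obtained an exact characterization for fixed $d>0$. Theorem 8 shows that any such result must involve arbitrarily many strikes at once. Our models also allow jumps, and we do not identify the curves that remain attainable with continuous paths or under the quadratic variation bound of Du et al. (2019).

## APPENDIX

### Proof of Lemma 1

The curve $A$ is a supremum of convex functions, which gives (C1). After division by $K$, the expression in braces in (1) is nondecreasing in $K$, which gives (C2). The lower bounds in (C3) follow by taking $\tau=T$ and $\tau=0$. For the upper bound,
$$\mathbb E(K\beta_\tau-X_\tau)^+\le\mathbb E(K-X_\tau)^+\le\mathbb E(K-X_T)^+.\qquad\square$$

### Proof of Lemma 2

Let $u_0=\mu(\{0\})<1$. For $c\ge0$, define
$$\alpha(c)=\inf_{K>0}\frac{A(K)+c}K .$$
This function is finite, nondecreasing, concave, and upper semicontinuous. It is therefore continuous, and absolutely continuous on $[0,S_0]$. Put $a(u)=\alpha(M(u))$ on $[u_0,1]$. Since $M$ is increasing and absolutely continuous, $a$ is absolutely continuous there.

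For $u_0<u<1$, taking $K=Q(u)>0$ gives
$$a(u)\le\frac{A(Q(u))+M(u)}{Q(u)}\le\frac{P(Q(u))+M(u)}{Q(u)}=u.$$
This also proves (iii), whose hypothesis forces $Q(u)>0$ and so $u>u_0$. By continuity, $a(u)\le u$ on $[u_0,1]$. The bound $A\ge K-S_0$ then gives $a(1)=1$.

Write $\pi(K)=(A(K)-E(K))/K$ and
$$\Delta_u(K)=\frac{P(bK)-bKu+M(u)}K\ge0 .$$
Then
$$a(u)-bu=\inf_{K>0}\{\pi(K)+\Delta_u(K)\}\ge0.$$
Let $u_0<v<u\le1$ and $K>0$. If $bK\le Q(v)$, then
$$\Delta_u(K)-\Delta_v(K)=\frac1K\int_v^u\big(Q(s)-bK\big)\,ds\ge0 .$$
If $bK>Q(v)$, put $K'=Q(v)/b<K$. Then $\Delta_v(K')=0$, and $\pi(K')\le\pi(K)$ by (C2). In both cases $a(v)-bv\le\pi(K)+\Delta_u(K)$. Hence $a(u)-bu$ is nondecreasing on $[u_0,1]$.

We have shown that $bu_0\le a(u_0)\le u_0$. Extending $a$ linearly to $[0,u_0]$, with $a(0)=0$, completes (i).

For (ii), fix $K>0$. By definition, $K\alpha(c)-c\le A(K)$ for all $c\ge0$. Let $k\mapsto sk-c$ support $A$ at $K$. Then $c\ge0$ because $A(0)=0$, and $s\le1$ because $A(k)\le k$ for all $k$. Hence $c=sK-A(K)\le S_0$. Moreover $\alpha(c)\ge s$, so $K\alpha(c)-c=A(K)$.

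Thus the concave function $c\mapsto K\alpha(c)-c$ has maximum $A(K)$ on $[0,S_0]$. The function $M$ maps $[u_0,1]$ increasingly onto this interval, and $Ka-M=Ka$ is nondecreasing on $[0,u_0]$. This proves (ii). □

### Proof of Lemma 6

Assign the blocks to disjoint events with the stated probabilities. By (5), the total mass they use at $1$ is at most the mass they use at $0$, which is at most $1/4$. Leave the remaining mass of $\mu^*$ unassigned. Announce each block at its time if it has occurred, and reveal $X_T$ at $T$.

At times $s<T$ before any announcement, the conditional probability of $X_T=L$ is at least $1/2$. So $\gamma_sX_s\ge gL/2=K^*$, and exercise pays nothing for $K\le K^*$.

After a block $(w,t,\kappa)$ is announced, $X_s$ equals $x=m/(m+p)$ until $T$. For $K\ge\rho/4$, (5) gives
$$\frac{\partial}{\partial s}(K\beta_s-\gamma_sx)\le-\frac{rg}4+\frac{d\,m}p\le0 .$$
The holder therefore exercises either at $t$ or at $T$. For $K\in J$, the gain from exercising at $t$ is
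$$w\{K\beta_t(p+m)-\gamma_tm-bKp\}=w(K-\kappa).$$
For $K=K^*$, the European put also pays $g$ on $X_T=1$. The gain is then $w(K^*-\kappa-gm)$, which is nonnegative because $gm\le\kappa\le K^*/4$. Summing the nonnegative gains over the blocks proves the lemma. □

### Proof of Lemma 7

Fix a stopping time $\tau$. Let $\xi_0$ and $\xi_1$ be the conditional probabilities of $X_T=0$ and $X_T=1$ given $\mathcal F_\tau$, and put
$$W=\beta_\tau-b\xi_0\ge0,\qquad R=\gamma_\tau X_\tau.$$
The conditional gain from exercising at $\tau$ rather than at $T$ is $WK-R$ for $K\le\rho$, and $WK^*-R-g\xi_1$ for $K=K^*$. By (1),
$$\Pi(K)=\sup_\tau\mathbb E(WK-R)^+\qquad(K\le\rho).\tag{A1}$$

Let $\Gamma=\{WK_{N+1}>R\}$, and put $\kappa=R/W\in[0,K_{N+1})$ on $\Gamma$. Note that $X_\tau\ge1-\xi_0\ge\xi_1$. On $\{\tau=T\}$ this gives $R\ge\rho W$, so $\Gamma\subset\{\tau<T\}$. On $\Gamma$ we have
$$\xi_1\le\frac R{\gamma_\tau}=W\,m(\tau,\kappa),\qquad W=(\beta_\tau-b)\xi_0+\beta_\tau(1-\xi_0)\le(\beta_\tau-b)\xi_0+\frac{\beta_\tau R}{\gamma_\tau}.$$
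The second inequality says that $\xi_0\ge Wp(\tau,\kappa)$. Hence $\xi_1\le Wf(\kappa)+\lambda\xi_0$ on $\Gamma$. Since $\mathbb E\xi_0=1/4$,
$$\Pi(K^*)\ge\mathbb E[(WK^*-R-g\xi_1)1_\Gamma]\ge\mathbb E[W\hat h(\kappa)1_\Gamma]-\frac{g\lambda}4 .$$
By the definition of $\hat h$ and (A1),
$$\mathbb E[W\hat h(\kappa)1_\Gamma]\ge c_{N+1}\,\mathbb E(WK_{N+1}-R)^+-\sum_{j=1}^Nc_j\Pi(K_j).$$
Taking the supremum over $\tau$ gives (6). □
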